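# Stability of the Jordan Decomposition of Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian Toeplitz matrix of size $M+1$ is, in a unique way, the difference of two positive semidefinite Toeplitz matrices of minimal total trace. These two parts gather the positive and the negative atoms selected by atomic norm minimization. We ask how they react to a perturbation of the matrix. We prove that they are globally Lipschitz continuous, without any separation or nondegeneracy assumption. Up to factors polynomial in $M$, the best Lipschitz constant is $\mathrm e^{8GM/\pi}=(10.30\ldots)^M$, where $G$ is Catalan's constant. We also show that on the unit ball of the atomic norm, the largest effect of a perturbation of size $\mathrm e^{-t}$ is $\exp(-\Theta(t^2/(M+t)))$, again up to polynomial factors.

**keywords:** atomic norm, Jordan decomposition, Toeplitz matrix, trigonometric moments, super-resolution, Lipschitz stability

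## 1 Introduction

Taking the positive part is usually a stable operation. It is nonexpansive for measures in total variation norm, and for Hermitian matrices in Frobenius norm. In operator norm, it still has a modulus of continuity of order $\varepsilon\log(1/\varepsilon)$ in every dimension [1]. Condat [2] defined a positive part for a signed measure of which only finitely many Fourier coefficients are known. We determine the stability of this operation.

We use the notation of [2]. Let $M\ge1$, let $\mathrm j=\sqrt{-1}$, and let $\mathbb T$ be the unit circle. Let $\mathbb V$ be the real space of complex vectors $v=(v_m)_{m=-M}^M$ with $v_{-m}=v_m^*$, and set $\mathrm T(v)=(v_{l-k})_{k,l=0}^M$. A real measure $\mu$ on $\mathbb T$ *explains* $v$, written $v=\mathcal F\mu$, if $v_m=\int z^{-m}\mathrm d\mu(z)$ for $|m|\le M$. The *atomic norm* $\|v\|_{\mathrm a}$ is the least total variation of such a measure, and the measures attaining it are called *minimal*.

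By [2, Propositions 1 and 2], the problem

$$\underset{x\in\mathbb V}{\text{minimize}}\ \ 2x_0-v_0\quad\text{s.t.}\quad \mathrm T(x)\succcurlyeq0\ \text{ and }\ \mathrm T(x-v)\succcurlyeq0\tag{1}$$

has a unique solution $v^+$, and its optimal value is $\|v\|_{\mathrm a}$. With $v^-=v^+-v$, the pair $(v^+,v^-)$ is the *Jordan decomposition* of $v$. Moreover, a minimal measure with finite support exists, and every minimal measure $\mu$ satisfies $\mathcal F\mu^\pm=v^\pm$.

We study the Lipschitz constant and the modulus of continuity

$$L_M:=\sup_{v\ne w}\frac{\|v^+-w^+\|_{\mathrm a}}{\|v-w\|_{\mathrm a}},$$

$$\Omega_M(\varepsilon):=\sup\big\{\|v^+-w^+\|_{\mathrm a}\ :\ \|v\|_{\mathrm a}\le1,\ \|w\|_{\mathrm a}\le1,\ \|v-w\|_{\mathrm a}\le\varepsilon\big\}.$$

The coefficient $v_0^+=(\|v\|_{\mathrm a}+v_0)/2$ is nonexpansive. For the whole vector, even the finiteness of $L_M$ is unclear, since atoms can appear, split and collide. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line, and

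$$G:=\int_0^1\frac{\arctan r}{r}\,\mathrm dr=\int_0^{\pi/4}\log\cot\theta\,\mathrm d\theta,\qquad \kappa:=\mathrm e^{8G/\pi}=10.3035\ldots$$

We prove that $L_M$ equals $\kappa^M$ up to powers of $M$ (Theorem 1). We then estimate $\Omega_M$ at every scale, up to powers of $M$ and a constant factor in the exponent (Theorem 2).

Uniqueness of the minimal measure is characterized in [2, 3]. Stability results for signed measures usually require separated atoms [4, 5] or a nondegenerate dual solution [6]. For the regularized problem, Poon and Peyré [7] show that the fitted vector is Lipschitz, and that the atoms move smoothly for almost every data vector. These results give no uniform bound for $v^+$, which may involve arbitrarily close atoms.

The exponential ill-conditioning of Fourier matrices with fixed nodes is well known [8], and Catalan's constant appears in the exact rates of Shah and Urschel [9]. In our problem, the nodes are chosen by the optimization, and the main difficulty is to control the configurations it can produce. For this, we build on Boyd's inequality for the factors of a polynomial [10, 11].

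Section 2 collects some tools. Section 3 reduces the comparison of two minimal measures to $2M+1$ atoms, and Section 4 contains the key polynomial inequality. The two theorems are proved in Sections 5 and 6. Section 7 draws consequences for estimation and computation.

## 2 Certificates and Cauchy transforms

Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $M$, and let $\lambda$ be the uniform probability measure on $\mathbb T$. We identify $z=\mathrm e^{\mathrm j\theta}$ with $\theta$ when convenient, and a dot denotes differentiation in $\theta$. Sup norms of functions are taken on $\mathbb T$.

**Remark 1.** For $p\in\mathcal P$ and $v=\mathcal F\mu$, set $\langle p,v\rangle=\int p\,\mathrm d\mu$. By duality, $\|v\|_{\mathrm a}$ is the maximum of $\langle p,v\rangle$ subject to $\|p\|_\infty\le1$. A maximizer is a *certificate* of $v$. If $\|p\|_\infty\le1$, then $|\mu|=p\mu$ holds exactly when $\mu$ is minimal and $p$ is a certificate. In that case, $\mu^\pm$ is concentrated on $\{p=\pm1\}$.

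If $p$ is nonconstant and $\|p\|_\infty\le1$, the set $\{|p|=1\}$ has at most $2M$ points, since they are multiple zeros of $1-p^2$. We will also use the Bernstein–Szegő inequality

$$\dot p^2\le M^2(1-p^2)\qquad(p\in\mathcal P,\ \|p\|_\infty\le1).\tag{2}$$

**Remark 2.** We have $\|v\|_\infty\le\|v\|_{\mathrm a}\le\|v\|_2\le\sqrt{2M+1}\,\|v\|_\infty$. So our theorems also hold in these other norms, and in the Schatten norms of $\mathrm T(v)$, with different powers of $M$.

We denote the Cauchy transform of a measure $\rho$ by $\mathcal C[\rho](\zeta)=\int(\zeta-z)^{-1}\mathrm d\rho(z)$.

**Proposition 1.** *Let $\tau$ be a real measure on $\mathbb T$ with finite support, let $|m|\le M$, and set $\Phi_m=\mathcal C[z^m\tau]$.*

(i) *Let $A$ be an open arc with distinct endpoints. Let $\gamma$ be a piecewise smooth path joining them in the closed unit disk and avoiding the support of $\tau$. Then*

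$$\Big|\int_Az^m\mathrm d\tau\Big|\le\lambda(A)\|\mathcal F\tau\|_\infty+\frac1{2\pi}\int_\gamma\big(|\Phi_m|+|\Phi_{-m}|\big)\,|\mathrm d\zeta|.$$

(ii) *If $F$ is a polynomial of degree at most $2M+1$, then $F\Phi_m=\mathcal C[Fz^m\tau]+R$, where $R$ is a polynomial with*

$$\|R\|_\infty\le CM^{3/2}\|F\|_\infty\|\mathcal F\tau\|_\infty+CM\int|F|\,\mathrm d|\tau|.$$

Proof: (i) Let $A$ run counterclockwise from $a$ to $a'$, and orient $\gamma$ from $a$ to $a'$. For $z\in\mathbb T\setminus\gamma$, the principal branch of $\log(1-\zeta z^*)$ is a primitive of $1/(\zeta-z)$ along $\gamma$. Since $\operatorname{Im}\log(1-\mathrm e^{\mathrm j\theta})=(\theta-\pi)/2$ for $0<\theta<2\pi$, we get

$$1_A(z)=\lambda(A)-\frac1\pi\operatorname{Im}\int_\gamma\frac{\mathrm d\zeta}{\zeta-z}.$$

We integrate this identity against $z^m\tau$ and use that $\tau$ is real.

(ii) Write $F=\sum F_kz^k$. The function $R(\zeta)=\int\frac{F(\zeta)-F(z)}{\zeta-z}z^m\mathrm d\tau$ is a polynomial of degree at most $2M$. Its coefficient of order $l$ is

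$$\sum_{k>l}F_k\int z^{k-l-1+m}\mathrm d\tau=\int Fz^{m-l-1}\mathrm d\tau-\sum_{k\le l}F_k\int z^{k-l-1+m}\mathrm d\tau.$$

If $l\ge M+m$, the sum on the left involves only exponents in $[-M,M]$. Otherwise, the sum on the right does. Finally, $\sum|F_k|\le\sqrt{2M+2}\,\|F\|_\infty$. □

## 3 Reduction to $2M+1$ atoms

The difference of two minimal measures can have $4M$ atoms, so it may seem that $2M+1$ coefficients cannot control it. However, its signs are constrained. The next argument is in the spirit of Hoffman's error bound for linear inequalities [12].

**Proposition 2.** *Let $\mu$ and $\nu$ be minimal measures with nonconstant certificates $p$ and $q$, and set $\sigma=\mu-\nu$. Then $\sigma$ is a convex combination of measures $\tau$ with $\mathcal F\tau=\mathcal F\sigma$, each concentrated on at most $2M+1$ points of the support of $\sigma$.*

Proof: Let $\Pi$ be the set of measures $\tau$ on the support of $\sigma$ with $\mathcal F\tau=\mathcal F\sigma$, whose weights are zero or have the signs of those of $\sigma$. This polyhedron is cut out of an orthant by $2M+1$ real equations. So its vertices have at most $2M+1$ atoms, and it suffices to show that it is bounded.

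Let $\rho$ be a recession direction of $\Pi$. Then $\mathcal F\rho=0$, and $\rho$ obeys the same sign constraints. Since

$$(p-q)\sigma=(|\mu|-q\mu)+(|\nu|-p\nu)\ge0,$$

the measure $(p-q)\rho$ is positive. Its mass is zero, so $p=q$ at every atom of $\rho$. At such a point, $|p|=1$ or $|q|=1$, hence $|p|=1$. Thus $\rho$ has at most $2M$ atoms, and $\mathcal F\rho=0$ forces $\rho=0$, by invertibility of Vandermonde matrices. □

## 4 An inequality for the contact points of a certificate

Boyd [10] proved that $\|g_1\|_\infty\|g_2\|_\infty\le\mathrm e^{2Gn/\pi}\|g_1g_2\|_\infty$ for polynomials whose product has degree $n$. Applied to $z^{2M}(1-p^2)$, this gives the case $\zeta=a$ of the next proposition and explains the value of $\kappa$. We need the same rate along an entire path through the disk.

For $a,\xi\in\mathbb T$, let $\Gamma(a,\xi)$ be the hyperbolic geodesic of the disk joining them, endpoints included. It is a single point if $a=\xi$, and its Euclidean length is at most $\pi$.

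**Proposition 3.** *Let $p\in\mathcal P$ with $\|p\|_\infty\le1$, and let $a\in\mathbb T$ satisfy*

$$|p(a)|\le\tfrac12,\qquad|\dot p(a)|\ge\tfrac1{2\pi}.\tag{3}$$

*Let $Q$ be a polynomial of degree at most $2M+1$, with all its zeros on $\mathbb T$, which divides $z^{2M}(1-p^2)$. Then, for every $\xi\in\mathbb T$ and every $\zeta\in\Gamma(a,\xi)$,*

$$|Q(\xi)|\le CM^3\kappa^M|Q(\zeta)|.$$

Proof: We may suppose that $Q(\xi)\ne0$ and $\zeta\ne\xi$, so that $a\ne\xi$. Choose a conformal map

$$\varphi(u)=\xi\,\frac{u-\alpha}{u-\alpha^*}$$

of the upper half-plane onto the disk, with $\varphi(0)=a$ and $\varphi(\infty)=\xi$. After a dilation, we have $|\alpha|=1$. Then $\zeta=\varphi(\mathrm jy)$ for some $y\ge0$. For $z=\varphi(u)$ with $u$ real,

$$\log\frac{|\xi-z|}{|\zeta-z|}=\frac12\log\frac{1+2y\operatorname{Im}\alpha+y^2}{u^2+y^2}\le K(y)+h_y(z),\tag{4}$$

where

$$K(y):=\frac12\log\frac{(1+y)^2}{1+y^2}\in\big[0,\tfrac12\log2\big],\qquad h_y(z):=\frac12\log^+\frac{1+y^2}{u^2+y^2}.$$

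The function $h_y$ is nonincreasing along both arcs from $a$ to $\xi$. Also, $h_y\le h_0$, and $h_0(z)=\log^+(|\xi-z|/|a-z|)$.

*Step 1: separating two kinds of zeros.* On each of the two arcs, list the zeros $z_1,z_2,\ldots$ of $Q$ with multiplicity, starting from $a$. By (2) and (3), $|a-z_1|\ge1/(\pi M)$. So $h_y(z_1)\le\log(2\pi M)$. Now let $k\ge2$.

If $p(z_k)=-p(z_{k-1})$, then (2) shows that the arc between these points has length at least $\pi/M$. So $h_y(z_k)$ is at most $2M$ times the $\lambda$-integral of $h_y$ over this arc.

If $p(z_k)=p(z_{k-1})$, then $\dot p$ has a zero $z'$ between these points, and $h_y(z_k)\le h_0(z')$. By Rolle's theorem with multiplicities, no zero of $\dot p$ is used more often than its multiplicity.

Therefore,

$$\sum_{Q(z)=0}h_y(z)\le2\log(2\pi M)+2M\int h_y\,\mathrm d\lambda+\sum_{z\in\mathbb T,\ \dot p(z)=0}h_0(z).\tag{5}$$

*Step 2: the zeros of $\dot p$.* Here we use the farthest-distance method behind Boyd's inequality, see [11]. The formula for $h_0$ defines on $\mathbb C$ the Green function, with pole $a$, of the half-plane $\{|z-a|<|z-\xi|\}$, extended by zero. Let $\chi$ be the harmonic measure of this half-plane at $a$. For $z\ne a$,

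$$\int\log|s-z|\,\mathrm d\chi(s)=\log|a-z|+h_0(z).\tag{6}$$

Integrating (6) with respect to $\lambda$ gives $\int\log^+|s|\,\mathrm d\chi=\int h_0\,\mathrm d\lambda$.

The polynomial $F=z^M\dot p$ satisfies $|F(s)|\le M\max(1,|s|)^{2M}$ and $|F(a)|\ge1/(2\pi)$. Summing (6) over its zeros, we obtain

$$\sum_{F(z)=0}h_0(z)=\int\log|F|\,\mathrm d\chi-\log|F(a)|\le\log(2\pi M)+2M\int h_0\,\mathrm d\lambda.\tag{7}$$

*Step 3: the integrals.* In the variable $u$, the measure $\lambda$ is the harmonic measure at $\alpha$. So, for $0<r<1$,

$$\lambda\{|u|<r\}=\frac1\pi\arctan\frac{2r\operatorname{Im}\alpha}{1-r^2}\le\frac2\pi\arctan r.$$

It follows that

$$\int h_y\,\mathrm d\lambda\le I(y):=\frac2\pi\int_0^1\frac{r\arctan r}{r^2+y^2}\,\mathrm dr=\frac1\pi\int_0^1\log\frac{1+y^2}{r^2+y^2}\,\frac{\mathrm dr}{1+r^2}.$$

We have $I(0)=2G/\pi$ and $K(0)=0$. Differentiating the last integral and using partial fractions gives, for $y>0$ with $y\ne1$,

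$$(K+I)'(y)=\frac1{1-y^2}\Big(\frac2\pi\arctan y-\frac y{1+y^2}\Big).$$

With $y=\tan(\psi/2)$, the expression in parentheses is $\psi/\pi-\frac12\sin\psi$. It is negative for $0<y<1$ and positive for $y>1$. Hence $K(y)+I(y)\le I(0)$ for every $y\ge0$.

Combining this with (4), (5) and (7),

$$\log\Big|\frac{Q(\xi)}{Q(\zeta)}\Big|\le(2M+1)K(y)+2MI(y)+2MI(0)+3\log(2\pi M)\le\frac{8GM}\pi+3\log M+C.\quad\square$$

## 5 The Lipschitz constant

**Theorem 1.** *For every $M\ge1$,*

$$c\,M^{-1}\kappa^M\le L_M\le C\,M^6\kappa^M.$$

*In particular, $v\mapsto v^+$ is Lipschitz continuous on $\mathbb V$, and $L_M^{1/M}\to\mathrm e^{8G/\pi}$.*

Proof of the upper bound: By the usual continuation argument along segments, it suffices to show that, for every $v$,

$$\limsup_{w\to v}\frac{\|v^+-w^+\|_{\mathrm a}}{\|v-w\|_{\mathrm a}}\le CM^6\kappa^M.$$

Take a sequence $w_i\to v$ realizing this limit superior, with minimal measures $\nu_i$ and certificates $q_i$. We pass to subsequences freely. Then $q_i\to p$, where $p$ is a certificate of $v$. Let $\mu$ be a minimal measure of $v$.

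If $p>-1$ everywhere, then $\mu$ and $\nu_i$ are positive for large $i$, and the ratio is $1$. If $p<1$ everywhere, the ratio is eventually $0$. So we suppose that $p$ attains both $1$ and $-1$.

Between any two consecutive points of $\{|p|=1\}$ where $p$ has opposite signs, choose a point satisfying (3). Such a point exists by the mean value theorem. These points cut $\mathbb T$ into at most $2M$ open arcs. Let $U$ be the union of those on which $p$ attains $1$. For large $i$, we have $q_i>-1$ on $U$ and $q_i<1$ outside $U$, and likewise for $p$. Hence

$$\mu^+-\nu_i^+=1_U(\mu-\nu_i).$$

By Proposition 2 and convexity of the norm, there is a measure $\tau_i$, concentrated on at most $2M+1$ atoms of $\mu-\nu_i$, such that

$$\mathcal F\tau_i=v-w_i,\qquad\|v^+-w_i^+\|_{\mathrm a}\le\|\mathcal F(1_U\tau_i)\|_{\mathrm a}.$$

Let $Q_i$ be the monic polynomial with simple zeros at the atoms of $\tau_i$. We may suppose that $Q_i$ converges to a polynomial $Q$ of the same degree. The zeros of $Q$ lie in $\{|p|=1\}$.

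Let $z\in\mathbb T$ be a zero of $1-p^2$. Its order is even, say $2k$. By Hurwitz's theorem, $1-q_i^2$ has $2k$ zeros near $z$, so at most $k$ atoms of $\nu_i$ converge to $z$. The measure $\mu$ contributes at most one more atom. Since $k+1\le2k$, the polynomial $Q$ divides $z^{2M}(1-p^2)$.

Choose $\xi\in\mathbb T$ with $|Q(\xi)|=\|Q\|_\infty$. For each arc of $U$, with endpoints $a$ and $a'$, take the path $\gamma=\Gamma(a,\xi)\cup\Gamma(a',\xi)$. By Proposition 3 and the convergence $Q_i\to Q$, we have $\|Q_i\|_\infty\le CM^3\kappa^M|Q_i|$ on $\gamma$, for large $i$. In particular, $\gamma$ avoids the atoms of $\tau_i$.

Since $Q_i\tau_i=0$, Proposition 1(ii) gives, for $|m|\le M$,

$$|\mathcal C[z^m\tau_i]|\le CM^{9/2}\kappa^M\|v-w_i\|_\infty\quad\text{on }\gamma.$$

We apply Proposition 1(i) to the at most $M$ arcs of $U$, and conclude by Remark 2. □

Proof of the lower bound: Since $L_M\ge1$, we may suppose that $M\ge5$. We perturb an alternating comb covering half of the circle. Set $\theta_k=k\pi/M$ and $s_k=(-1)^k$, for $0\le k<2M$.

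*Step 1: admissible perturbations.* Every $q\in\mathcal P$ close to $\cos M\theta$ has exactly $2M$ critical points $t_k(q)$, which are close to the $\theta_k$. Let $e_k(q)$ be the critical values. These functions of $q$ are smooth, and their differentials in the direction $f\in\mathcal P$ are

$$\mathrm de_k(f)=f(t_k),\qquad\mathrm dt_k(f)=-\dot f(t_k)/\ddot q(t_k).$$

By trigonometric interpolation, $(e_k)_{k<2M}$ is a submersion. So there are polynomials $p$, arbitrarily close to $\cos M\theta$, with $e_k(p)=s_k$ for $k\le M$ and $|e_k(p)|<1$ for $k>M$. Fix one, and write $t_k=t_k(p)$. By Hermite interpolation, $(e_0,\ldots,e_M,t_1,\ldots,t_M)$ is a system of local coordinates of $\mathcal P$ at $p$.

Take reals $\alpha_0\ge0$ and $\alpha_k,\beta_k$, for $1\le k\le M$. For small $\varepsilon\ge0$, the coordinates above provide $q_\varepsilon$ with $e_k(q_\varepsilon)=s_k$ for $0\le k\le M$ and $t_k(q_\varepsilon)=t_k+\varepsilon s_k\beta_k$ for $1\le k\le M$. It has norm $1$. By Remark 1, the measure

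$$\mu_\varepsilon=\varepsilon\alpha_0\,\delta_{t_0(q_\varepsilon)}+\sum_{k=1}^M(s_k+\varepsilon\alpha_k)\,\delta_{t_k+\varepsilon s_k\beta_k}$$

is minimal. Its positive part consists of the terms with even $k$.

We differentiate $\mathcal F\mu_\varepsilon$ and $\mathcal F\mu_\varepsilon^+$ at $\varepsilon=0$, and then let $p\to\cos M\theta$. This gives, for $f\in\mathcal P$,

$$|\Lambda^+(f)|\le L_M\|\Lambda\|\,\|f\|_\infty,\qquad\text{where}\quad\Lambda(f):=\sum_{k=0}^M\alpha_kf(\theta_k)+\sum_{k=1}^M\beta_k\dot f(\theta_k).\tag{8}$$

Here $\Lambda^+$ is the part of $\Lambda$ with even $k$, and $\|\Lambda\|$ is the norm of $\Lambda$ on $(\mathcal P,\|\cdot\|_\infty)$. Replacing $\Lambda$ by $-\Lambda$ removes the condition $\alpha_0\ge0$.

*Step 2: choice of the direction.* Set $\psi=\pi+(M+1)\pi/(2M)$. By Hermite interpolation, we can choose the coefficients so that $\Lambda(f)=f(\psi)$ on $\mathcal P$. Then $\|\Lambda\|=1$. For $1\le k\le M$, the polynomial

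$$f_k(\theta)=\sin\frac\theta2\,\sin\frac{\theta-\theta_k}2\prod_{1\le l\le M,\ l\ne k}\sin^2\frac{\theta-\theta_l}2$$

belongs to $\mathcal P$, and testing with it gives $\beta_k=f_k(\psi)/\dot f_k(\theta_k)>0$. Taking $f=\sin M\theta$ in (8), we get

$$L_M\ge M\sum_{k\text{ even}}\beta_k.$$

Choose an even $k$ with $|k-(M+1)/2|\le1$. Then

$$\beta_k\ge c\,\Bigg(\frac{\prod_{l=1}^M\cos\frac{\pi(M+1-2l)}{4M}}{\prod_{l=1}^{k-1}\sin\frac{\pi l}{2M}\ \prod_{l=1}^{M-k}\sin\frac{\pi l}{2M}}\Bigg)^2.$$

The functions $\log\cos$ and $\log\sin$ are concave. By the midpoint rule, the numerator is at least $\exp\big(\frac{4M}\pi\int_0^{\pi/4}\log\cos\big)$. By the trapezoidal rule, each product in the denominator is at most $C\sqrt M\exp\big(\frac{2M}\pi\int_0^{\pi/4}\log\sin\big)$. So $\beta_k\ge cM^{-2}\mathrm e^{8GM/\pi}$. □

**Remark 3.** Collisions of atoms are not needed to reach the worst exponential rate. The measure $\mu_0$ has $M$ atoms of amplitudes $\pm1$, with spacing close to $\pi/M$, and a nondegenerate certificate. The worst perturbation, up to powers of $M$, is in the direction of a single atom, placed opposite the center of the comb.

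## 6 Perturbations of finite size

Theorem 1 is informative only for exponentially small perturbations. We now consider all scales.

**Theorem 2.** *For every $M\ge1$ and $t\ge0$,*

$$c\,M^{-13}\exp\Big(-\frac{19\,t^2}{M+t}\Big)\le\Omega_M(\mathrm e^{-t})\le C\,M^2\exp\Big(-\frac{t^2}{512\,(M+t)}\Big).$$

Proof of the upper bound: Set $\varepsilon=\mathrm e^{-t}$. Let $v,w$ be as in the definition of $\Omega_M(\varepsilon)$, with finitely supported minimal measures $\mu,\nu$. Let $p$ be a certificate of $v$, and set $\sigma=\mu-\nu$.

*Step 1: reduction to Cauchy transforms.* The positive measure $|\nu|-p\nu$ has mass $\|w\|_{\mathrm a}-\langle p,w\rangle\le2\varepsilon$, and

$$2(\mu^+-\nu^+)=\sigma+p\sigma-(|\nu|-p\nu).$$

So it remains to estimate $\mathcal F(p\sigma)$. Set $F=z^M\dot p/M$ and $\Phi_m=\mathcal C[z^m\sigma]$.

Write $p=-1+\int_{-1}^11_{\{p>s\}}\mathrm ds$. For almost every $s$, we apply Proposition 1(i) to the arcs of $\{p>s\}$, using paths made of two radii. The change of variable $s=p(z)$ then yields

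$$\|\mathcal F(p\sigma)\|_\infty\le3\varepsilon+2M\max_{|m|\le M}\int_0^1\!\!\int|F(z)|\,|\Phi_m(rz)|\,\mathrm d\lambda(z)\,\mathrm dr.\tag{9}$$

*Step 2: a weighted estimate.* By (2), $F$ vanishes on the support of $\mu$, and $|F|^2\le2(1-|p|)$ on $\mathbb T$. By the Cauchy–Schwarz inequality, $\int|F|\,\mathrm d|\sigma|\le2\sqrt\varepsilon$. Also, $\|F\|_\infty\le1$.

Let $O$ be the bounded outer function with $|O|=\max(1,|F|/\sqrt\varepsilon)$ on $\mathbb T$. The Kolmogorov–Smirnov theorem [13] states that $\mathcal C[\rho]$ belongs to the Hardy space $H^{1/2}$, with $\int|\mathcal C[\rho]|^{1/2}\mathrm d\lambda\le C\|\rho\|_{\mathrm{TV}}^{1/2}$. Together with Proposition 1(ii), it gives

$$\int|O\Phi_m|^{1/2}\mathrm d\lambda\le\int|\Phi_m|^{1/2}\mathrm d\lambda+\varepsilon^{-1/4}\int|F\Phi_m|^{1/2}\mathrm d\lambda\le CM^{3/4}.$$

Since $O\Phi_m\in H^{1/2}$, the same bound holds on every circle of radius $r<1$. By Minkowski's inequality, $\int|\Phi_m(rz)|^{3/2}\mathrm d\lambda\le C(1-r)^{-1/2}$. Applying the Cauchy–Schwarz inequality to $|O\Phi_m|^{1/4}\cdot|\Phi_m|^{3/4}$, we obtain

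$$\int_0^1\!\!\int|O(rz)|^{1/4}\,|\Phi_m(rz)|\,\mathrm d\lambda(z)\,\mathrm dr\le CM^{3/8}.\tag{10}$$

*Step 3: the size of the weight.* We claim that, for $z\in\mathbb T$ and $0\le r<1$,

$$|F(z)|\,|O(rz)|^{-1/4}\le\exp\Big(-\frac t{32}\tanh\frac t{16M}\Big).\tag{11}$$

As $|O|\ge1$ and $|F|\le1$, we may suppose that $|F(z)|>\mathrm e^{-t/4}$, so that $t>0$.

Let $F_o$ be the outer factor of $F$. It is a polynomial of degree at most $2M$, and each of its zeros $z'$ satisfies $|z'|\ge1$, whence $|rz-z'|^2\ge r|z-z'|^2$. So $|F_o(rz)|\ge r^M|F(z)|$. Set $r_0=\mathrm e^{-t/(8M)}$. For $r\ge r_0$,

$$\log|O(rz)|\ge\frac t2+\log|F_o(rz)|\ge\frac t8.$$

For $r<r_0$, Harnack's inequality for the nonnegative harmonic function $\log|O|$ gives

$$\log|O(rz)|\ge\frac{1-r_0}{1+r_0}\cdot\frac t8=\frac t8\tanh\frac t{16M}.$$

This proves (11). The upper bound follows from (9)–(11), Remark 2, and $\tanh s\ge s/(1+s)$. □

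Proof of the lower bound: Let $N=2n+1$ be the largest odd integer not exceeding $M$. Taking $v=0$ and $w=\varepsilon\mathcal F\delta_1$ shows that $\Omega_M(\varepsilon)\ge\varepsilon$. This suffices if $t<1$. It also suffices if $t\ge1$ and $t>n/2-3$, since then $M+t\le19t$. So we suppose that $1\le t\le n/2-3$.

We use two rotated copies of a best approximation of the sign function. Such approximations are studied in depth in [14], but we need only elementary properties.

*Step 1: the certificate.* For $0<b\le1/2$, let $P$ be the best uniform approximation of $1$ on $[b,1]$ by odd polynomials of degree at most $N$. Let $\eta(b)$ be the error. By compactness, $\eta$ is continuous, and $\eta(b)\to1$ as $b\to0$.

With $T_n$ the Chebyshev polynomial, consider

$$P_0(s)=\int_0^sT_n\Big(\frac{1+b^2-2u^2}{1-b^2}\Big)\mathrm du.$$

The integrand is positive on $[0,b]$, at least $\mathrm e^{nb}/2$ on $[0,b/2]$, and bounded by $1$ in modulus on $[b,1]$. Comparing $P$ with $P_0/P_0(b)$ gives $\eta(b)\le(4/b)\mathrm e^{-nb}$.

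In particular, $\eta(1/2)\le\mathrm e^{-t}$. So we can fix $b$ with $\eta:=\eta(b)=\mathrm e^{-t}$. Then $b\le(t+\log4n)/n$, as we see by considering separately $b\le1/n$ and $b>1/n$. Consequently,

$$\eta^b\ge(4n)^{-1/2}\,\mathrm e^{-3t^2/(M+t)}.\tag{12}$$

By the alternation theorem, $P-1$ equioscillates at $n+2$ points. Since $P'$ is even of degree at most $2n$, these points are $b$, $1$, and $n$ simple zeros of $P'$. Those zeros and their negatives are all the zeros of $P'$. Hence $P'$ is positive and decreasing on $[0,b]$, and $P(b)=1-\eta$.

Set $S(\theta)=P(\sin\theta)$, $g=\dot S$, and $J=[\arcsin b,\pi-\arcsin b]$. Then $\|S\|_\infty=1+\eta$, and $g$ has $2N$ simple zeros, all in $J\cup-J$. Let $X$ be the set of the $N+1$ points where $|S|=1+\eta$. Let $Y$ consist of the other $N-1$ zeros of $g$, together with $0$ and $\pi$. The sets $X$ and $Y$ strictly interlace.

Markov's inequality gives $|g|\le4N^2\eta$ on $J\cup-J$, a set of $\lambda$-measure at least $1-b$. Bernstein's inequality gives $|g|\le4N^2$ everywhere. By Jensen's formula, the modulus $D$ of the leading coefficient of $z^Ng$ satisfies

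$$D\le4N^2\eta^{1-b}.\tag{13}$$

*Step 2: the contact polynomial.* Set $A(\theta)=\prod_{x\in X}2\sin\frac{\theta-x}2$, and define $B$ in the same way from $Y$. Then $|AB|=2|g\sin\theta|/D$. We have a partial fraction expansion

$$\frac{B(\theta)}{A(\theta)}=d+\sum_{x\in X}d_x\cot\frac{\theta-x}2,$$

with real coefficients. The $d_x$ have the same sign, by interlacing. Letting $\theta\to\mathrm j\infty$ shows that $d^2+(\sum d_x)^2=1$. By the Cauchy–Schwarz inequality, $|B/A|\le1/\min_x|\sin\frac{\theta-x}2|$. Therefore,

$$A(\theta)^2\ge\frac{2|g(\theta)\sin\theta|}D\,\min_{x\in X}\Big|\sin\frac{\theta-x}2\Big|.\tag{14}$$

Set $h=1/(8N^2)$. We have $S(h)\le1/4$, whereas $S\ge1/2$ on $J$. So $h<\arcsin b$, and $g(h)\ge1/4$ because $g$ decreases on $[0,\arcsin b]$.

On each side of a point $x\in X$, the function $|S|$ decreases from $1+\eta$ to $1-\eta$ within $J\cup-J$. By the bound on $g$, this takes a distance of at least $4h$, and reaching the value $1$ takes at least $2h$. By the mean value theorem, on each side of $x$ there is a point, at distance at least $2h$ and before the next zero of $g$, where $|g|\ge\eta/\pi$.

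The function $|g(\theta)/\sin\frac{\theta-x}2|$ is a constant times a product of moduli of sines. It is thus log-concave between these two points, and so it is at least $\eta/\pi$ there. With (14) and the symmetries of $X$, we get

$$A(\theta)^2\ge\frac{c\,h\,\eta\,(\theta-x)^2}D\quad\text{if }x\in X,\ |\theta-x|\le2h,\qquad A(\theta)^2\ge\frac{c\,h^2}D\quad\text{if }\theta\in\{\pm h,\pi\pm h\}.\tag{15}$$

*Step 3: two minimal measures.* Let $Q$ be the monic polynomial with the $2N+2$ simple zeros $\mathrm e^{\mathrm j(x\pm h)}$, $x\in X$. These zeros are nonreal and come in conjugate pairs, so $Q>0$ on $\mathbb R$.

The function $W(\theta)=2\sin\theta\cdot z^{-N-1}Q(z)$ is real, and $|W(\theta)|=2|\sin\theta\,A(\theta-h)A(\theta+h)|$. Define

$$\rho:=\sum_{W(\theta)=0}\frac{\delta_\theta}{\dot W(\theta)}.$$

The weight of $\rho$ at a point $z$ is the residue there of $z^{N+1}/((z^2-1)Q(z))$. By the residue theorem, $\int z^m\mathrm d\rho=0$ for $|m|\le N+1$. So $\mathcal F\rho=0$.

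The weights of $\rho$ alternate in sign, and the weight at $\theta=0$ is positive. Hence the weight at $x+h$ has the sign of $S(x)$, and the weight at $x-h$ has the opposite sign. The measures

$$\mu:=1_{X+h}\,\rho,\qquad\nu:=-1_{X-h}\,\rho$$

are therefore minimal, with certificates $S(\theta-h)/(1+\eta)$ and $S(\theta+h)/(1+\eta)$.

Set $v=\mathcal F\mu$ and $w=\mathcal F\nu$. Then $w-v$ is explained by the two atoms of $\rho$ at $\theta=0$ and $\theta=\pi$. By (15), we have $|\dot W|\ge ch^3\eta/D$ on $X\pm h$, and $|\dot W|\ge ch^2/D$ at $0$ and $\pi$. With (13), this gives

$$\|v\|_{\mathrm a},\,\|w\|_{\mathrm a}\le R,\qquad\|v-w\|_{\mathrm a}\le R\eta,\qquad\text{where }R:=CN^9\eta^{-b}.$$

On the other hand, $\mu^+-\nu^+$ is the restriction of $\rho$ to the open upper half-circle. So

$$\int\big(z^{3-N}-z^{1-N}\big)\,\mathrm d(\mu^+-\nu^+)=\sum_{Q(z)=0,\ \operatorname{Im}z>0}\frac{z^2}{Q'(z)}=\frac1{2\pi\mathrm j}\int_{\mathbb R}\frac{s^2}{Q(s)}\,\mathrm ds.$$

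The last integrand is nonnegative, and $Q(s)\le\mathrm e^2$ for $|s|\le1/(N+1)$. Hence $\|v^+-w^+\|_{\mathrm a}\ge cN^{-3}$.

The Jordan decomposition is positively homogeneous. Dividing $v$ and $w$ by $R$, we obtain $\Omega_M(\eta)\ge cN^{-12}\eta^b$, and (12) completes the proof. □

**Remark 4.** Suppose that we want $v^+$ to accuracy $2^{-k}$ for every $v$ in the unit ball, with $k\ge C\log(2M)$. By Theorem 2, the number of correct bits of $v$ which is necessary and sufficient is of order $k+\sqrt{Mk}$. In particular, a perturbation of size $\mathrm e^{-\sqrt M}$ can move $v^+$ by $cM^{-13}$.

**Remark 5.** A weaker exponent does not remove the exponential growth. Taking $t=sM/38$ in Theorem 2 shows that, for $0<s\le1$, the $s$-Hölder constant of $v\mapsto v^+$ on the unit ball is at least $cM^{-13}\mathrm e^{s^2M/76}$.

## 7 Regularization and inexact resolution

For noisy data $y\in\mathbb V$ and a parameter $\vartheta>0$, Condat [2, (36)] considers the problem

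$$\underset{(x^+,x^-)\in\mathbb V^2}{\text{minimize}}\ \ \|y-x^++x^-\|_2^2+\vartheta(x_0^++x_0^-)\quad\text{s.t.}\quad\mathrm T(x^+)\succcurlyeq0\ \text{ and }\ \mathrm T(x^-)\succcurlyeq0.\tag{16}$$

One might expect a large $\vartheta$ to improve the worst-case conditioning. It has no effect on it.

**Corollary 1.** *For every $\vartheta>0$, the map $y\mapsto x^+$ defined by (16) has the same Lipschitz constant, for the norm $\|\cdot\|_2$, as $v\mapsto v^+$. This constant is $\kappa^M$ up to powers of $M$.*

Proof: The solution of (16) is the Jordan decomposition of the image of $y$ under the proximity operator of $\frac\vartheta2\|\cdot\|_{\mathrm a}$. This operator is nonexpansive, which gives one inequality.

Conversely, let $\hat p$ and $\hat q$ be the coefficient vectors of certificates of $v$ and $w$. For $s>0$, the proximity operator maps $sv+\frac\vartheta2\hat p$ to $sv$, and $sw+\frac\vartheta2\hat q$ to $sw$. As $s\to\infty$, the corresponding difference quotient tends to $\|v^+-w^+\|_2/\|v-w\|_2$. □

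**Remark 6.** The lower bounds also affect stopping criteria for (1). The vector $x=w^++(v-w)^+$ is feasible for (1). Its objective value exceeds the optimum by at most $2\|v-w\|_{\mathrm a}$, and

$$\|x-v^+\|_{\mathrm a}\ge\|v^+-w^+\|_{\mathrm a}-\|v-w\|_{\mathrm a}.$$

So, for large $M$, there are data in the unit ball and feasible points which are optimal to within $2\mathrm e^{-\sqrt M}$, yet at distance at least $cM^{-13}$ from the solution.

## 8 Conclusion

The Jordan decomposition of Toeplitz matrices is Lipschitz continuous in every dimension, through all degeneracies of the underlying atoms. Its Lipschitz constant grows at the exact exponential rate $8G/\pi$, whereas the trace of each part remains well conditioned. Perturbations as small as $\mathrm e^{-\sqrt M}$ can already have an effect of inverse polynomial size. We have not determined the optimal powers of $M$ in either theorem, nor the optimal constant in the exponent of Theorem 2.
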